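# Non-Convex Self-Concordant Functions: Optimal Complexity in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Lai, Lin and Zhang showed that a regularized Newton method finds an $\epsilon$-stationary point of an $F$-based self-concordant function in $O(\epsilon^{-2})$ iterations, whatever the number $n$ of variables. We ask for which $n$ this method can be beaten. For a convex base $F$, we prove that the optimal deterministic query complexity has order $\epsilon^{-1}$ on the line, $\epsilon^{-3/2}$ in the plane, and $\epsilon^{-2}$ for $n\ge3$, up to logarithmic factors when $n=2,3$. If the base is also self-concordant, the planar exponent is $4/3$. The lower bounds for $n\le2$ hold for randomized algorithms. They show that the faster low-dimensional rates known for Lipschitz gradients do not extend to self-concordant geometry. In high dimension, the regularized Newton method is exactly optimal: no deterministic algorithm saves even one query in the worst case.

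## 1 Introduction

Self-concordance gives Newton's method a global theory that needs no Lipschitz constants [16, 17]. Goldfarb, Lai, Lin and Zhang [10] recently carried this theory over to non-convex problems. They call $f$ *$F$-based self-concordant* when $f+F$ is self-concordant, and they measure the gradient of $f$ in the local norm of $f+F$. For convex $F$, their regularized Newton method (RNM) makes this measure at most $\epsilon$ in $O(\epsilon^{-2})$ iterations.

This bound takes no account of the dimension. For functions with Lipschitz gradients, a small dimension helps greatly: $O(\log(1/\epsilon))$ queries suffice on the line [6], and $O(1/\epsilon)$ suffice in the plane [14]. Such functions, when three times continuously differentiable, fit the framework of [10] with $f+F$ quadratic. Since every self-concordant function is close to a quadratic at small scales, one might expect the same savings for the whole class.

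We show that this expectation is wrong, and we determine the correct exponent in every dimension. The obstruction is global. On the line, the metric of $f+F$ can hide an arbitrarily long path inside a bounded interval. In the plane, the metric can be hyperbolic, so that large regions are too expensive to enclose.

**Related work on self-concordance.** In the convex case, Hildebrand [13] optimized the length of a single Newton step, and Dvurechensky and Nesterov [9] improved the global guarantees by path following. The non-convex analysis in [10] gives upper bounds only. We know of no earlier study of how the complexity of that class depends on the dimension.

**Related work on finding stationary points.** Cartis, Gould and Toint [5] gave low-dimensional examples on which particular methods are slow. Carmon et al. [4] proved lower bounds for all algorithms, in dimensions that grow with $1/\epsilon$. An exact query complexity, constant included, was found by Drori [8] for smooth convex minimization.

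The study of fixed dimension began with Vavasis [18], who hid a narrow valley in the plane. Bubeck and Mikulincer [3] introduced gradient flow trapping and randomized the valley using unpredictable paths [1]; see also [11]. Hollender and Zampetakis [14] refined trapping and obtained the sharp planar rate. We use all of these ideas. The use of hyperbolic geometry for lower bounds comes from geodesically convex optimization [7, 12].

Two recent preprints treat Lipschitz gradients in higher fixed dimensions. The first [19] proves that gradient descent is optimal for $n\ge7$, even among randomized algorithms that use values and gradients. The second [20] studies deterministic and randomized algorithms in fixed dimensions, including three. Our fixed-dimensional instances for $n\ge3$ have $f+F$ quadratic, so this part may overlap with [20], and we claim no priority for its exponent. We prove it in the Appendix because we need it for oracles of every order.

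**Contributions.** Normalize the self-concordance constant to $1$, let $\Delta$ bound the initial optimality gap, and put $\omega(z)=z-\log(1+z)$. For $\Delta\ge1$ and small $\epsilon$, we obtain the following deterministic complexities, where $\widetilde\Theta$ hides logarithmic factors.

| Dimension | Convex base | Self-concordant base |
|---|---|---|
| $n=1$ | $\Theta(\Delta\epsilon^{-1})$ | $\Theta(\Delta\epsilon^{-1})$ |
| $n=2$ | $\widetilde\Theta(\Delta\epsilon^{-3/2})$ | $\widetilde\Theta(\Delta\epsilon^{-4/3})$ |
| $n=3$ | $\widetilde\Theta(\Delta\epsilon^{-2})$ | not treated |
| $n\ge4$ | $\Theta(\Delta\epsilon^{-2})$ | not treated |
| $n\ge2\Delta/\omega(\epsilon)$ | exactly $\lceil\Delta/\omega(\epsilon)\rceil$ | not treated |

1. We prove that RNM is exactly minimax optimal in high dimension, for all $\Delta,\epsilon>0$ (Theorem 3.1).
2. We give a trapping method that attains the upper bounds for $n\le2$ (Theorem 3.3).
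3. We prove the matching lower bounds for $n\le2$, also for randomized algorithms (Theorems 4.1 and 4.2). The exponent $4/3$ is already forced by one explicit base, $F(x,y)=-4\log(y-x^2)$.

**Organization.** Section 2 sets up the model and two ways to build instances. Section 3 analyzes the algorithms, Section 4 proves the lower bounds on the line and in the plane, and Section 5 concludes. The Appendix treats fixed $n\ge3$.

## 2 $F$-based Self-Concordant Functions and Query Complexity

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is $C^3$ on its domain. For convex $g$, we write $\|h\|_{g,x}=(\nabla^2g(x)[h,h])^{1/2}$, and $\|\cdot\|_{g,x}^*$ denotes the dual norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1** ([16, Definition 5.1.1]). A closed convex function $g$ is *$\kappa$-self-concordant* if its domain is open, it is $C^3$ there, and $|\nabla^3g(x)[h,h,h]|\le2\kappa\|h\|_{g,x}^3$ for all $x\in\operatorname{dom}g$ and all $h$.

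**Definition 2.2** ([10]). The function $f$ is *$F$-based $\kappa$-self-concordant* if $\operatorname{dom}f\subseteq\operatorname{dom}F$ and $g=f+F$ is $\kappa$-self-concordant with positive definite Hessian. We call $x\in\operatorname{dom}f$ *$\epsilon$-stationary* if
$$\nu_{f,F}(x):=\|\nabla f(x)\|^*_{g,x}\le\epsilon .$$

Multiplying $f$ and $F$ by $\kappa^2$ reduces the constant to $1$ and multiplies $\nu_{f,F}$ by $\kappa$. We therefore take $\kappa=1$. For general $\kappa$, replace $(\Delta,\epsilon)$ by $(\kappa^2\Delta,\kappa\epsilon)$ in every result.

**Definition 2.3.** An *instance* is a triple $(f,F,x_0)$ in which $F$ is convex, $f$ is $F$-based $1$-self-concordant, and $f(x_0)-\inf f\le\Delta$. An algorithm receives $x_0,\Delta,\epsilon$ and queries points adaptively. At a query $x$, the oracle either reports that $x\notin\operatorname{dom}f$ or returns the values and all existing derivatives of $f$ and $F$ at $x$.

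We let $N_n(\Delta,\epsilon)$ be the least $N$ for which some deterministic algorithm has an $\epsilon$-stationary point among its first $N$ queries on every instance in $\mathbb R^n$. We define $N_n^{\rm sc}(\Delta,\epsilon)$ in the same way for instances in which $F$ is also $1$-self-concordant.

The second class contains the weakly self-concordant functions of [10], whose base is quadratic. Both complexities are nondecreasing in $n$, since adding $x_{n+1}^2$ to $F$ leaves $\nu_{f,F}$ unchanged. Our algorithms use derivatives of order at most two.

### 2.1 Examples

Our hard instances come from two constructions. The first perturbs a self-concordant function.

**Proposition 2.4.** *Let $b$ be $1$-self-concordant with positive definite Hessian, let $\operatorname{dom}f=\operatorname{dom}b$, and let $q\in\{2,3\}$. Suppose that*
$$|\nabla^kf(x)[h,\dots,h]|\le\|h\|_{b,x}^k\qquad(2\le k\le q).$$
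*On $\operatorname{dom}b$, put $F=b-f$ if $q=2$, and $F=4b$ if $q=3$. Then $F$ is convex, $f$ is $F$-based $1$-self-concordant, and $\nu_{f,F}(x)\ge\|\nabla f(x)\|^*_{b,x}/\sqrt5$. If $q=3$, then $F$ is $1$-self-concordant.*

*Proof.* If $q=2$, then $g=b$ and $\nabla^2F\succeq0$. If $q=3$, then $3\nabla^2b\preceq\nabla^2g\preceq5\nabla^2b$, and
$$|\nabla^3g(x)[h,h,h]|\le9\|h\|_{b,x}^3\le2\|h\|_{g,x}^3 .$$
The convex function $g-3b$ has an affine minorant. Hence $g$, like $b$, tends to $+\infty$ at the boundary of its domain, and so it is closed. Finally, $4b$ is $\frac12$-self-concordant. $\square$

The second construction builds a smooth base from finitely many subgradients.

**Proposition 2.5.** *Let $G:\mathbb R^n\to\mathbb R$ be convex, let $y_1,\dots,y_m$ be distinct, let $s_k\in\partial G(y_k)$, and let $\eta>0$. There is a convex $C^\infty$ function $F\le G+\eta\|\cdot\|^2+\eta$ that agrees near each $y_k$ with*
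$$A_k(y)=G(y_k)+\eta\|y_k\|^2+(s_k+2\eta y_k)^\top(y-y_k).$$

*Proof.* We have $A_k(y)\le G(y)+\eta\|y\|^2-\eta\|y-y_k\|^2$. Thus $A_k$ is strictly the largest of these affine functions at $y_k$. Convolve $\max_kA_k$ with an even smooth probability density of sufficiently small support. $\square$

We also fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. We put $\Sigma(s)=\int_{-\infty}^s\sigma$.

### 2.2 Descent Guarantees

Let $\omega_\star(z)=-z-\log(1-z)$ for $0\le z<1$. For $\lambda\ge0$, we have $\max_z\{\lambda z-\omega_\star(z)\}=\omega(\lambda)$. We use the following known facts.

**Proposition 2.6** ([16, Theorems 5.1.5 and 5.1.7], [10, Proposition 2.6]). *If $g$ is $1$-self-concordant with positive definite Hessian and $r=\|h\|_{g,x}<1$, then $x+h\in\operatorname{dom}g$ and*
$$(1-r)^2\nabla^2g(x)\preceq\nabla^2g(x+h)\preceq(1-r)^{-2}\nabla^2g(x).\tag{1}$$
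*If moreover $g=f+F$ with $F$ convex, and $\nabla f(x)^\top h\le0$, then*
$$f(x+h)\le f(x)+\nabla f(x)^\top h+\omega_\star(r).\tag{2}$$
*If $F$ is $1$-self-concordant, then $\omega(\|h\|_{F,x})$ may be subtracted from the right side of (2).*

## 3 Algorithms

### 3.1 Regularized Newton's Method (RNM)

The method of [10] is
$$x_{j+1}=x_j-\frac{(\nabla^2g(x_j))^{-1}\nabla f(x_j)}{1+\nu_{f,F}(x_j)}.$$
It uses neither $\Delta$ nor $\epsilon$, yet in high dimension it is optimal for every value of both. The proof uses a resisting oracle in the manner of [15].

**Theorem 3.1.** *For all $\Delta,\epsilon>0$, RNM finds an $\epsilon$-stationary point within $\lceil\Delta/\omega(\epsilon)\rceil$ queries. If $n\ge2\Delta/\omega(\epsilon)$, then*
$$N_n(\Delta,\epsilon)=\lceil\Delta/\omega(\epsilon)\rceil .$$

*Proof.* By (2), each step lowers $f$ by at least $\omega(\nu_{f,F}(x_j))$. If none of $x_0,\dots,x_{N-1}$ is $\epsilon$-stationary, then $N\omega(\epsilon)<\Delta$. This proves the upper bound.

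For the lower bound, let $N=\lceil\Delta/\omega(\epsilon)\rceil-1$, so that $n\ge2N$. Choose $\eta\in(0,\frac12)$ with
$$N\omega\big((1+2\eta)^2\epsilon\big)+\eta\le\Delta,$$
and put $\lambda=(1+2\eta)\epsilon$.

Let $w(z)=1-\eta\Sigma(z/\eta-1)$. On $\{w>0\}$, define $\varphi$ by $\varphi''=w^{-2}$ and $\varphi(0)=\varphi'(0)=0$. Since $|w'|\le1$ and $w$ is affine near its zero, $\varphi$ is $1$-self-concordant. It equals $z^2/2$ for $z\le\eta$. For $z\ge0$, we have $w(z)\le1+2\eta-z$, and hence $\varphi(z)\ge\omega_\star(z/(1+2\eta))$. Therefore
$$\varphi(z)-\lambda\max(z,0)\ge-\omega((1+2\eta)\lambda)\quad\text{for all }z.\tag{3}$$

For orthonormal vectors $v_1,\dots,v_N$, put $z_j=v_j^\top x$ and
$$g(x)=(\tfrac12+\eta)\|x\|^2+\sum_{j=1}^N\big(\varphi(z_j)-\tfrac12z_j^2\big),\qquad G(x)=\lambda\sum_{j=1}^N\max(z_j,0).$$
The function $g$ is $\sum_j\varphi(z_j)$ plus a positive definite quadratic, so it is $1$-self-concordant.

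Run any deterministic algorithm from $x_0=0$. We may assume that its queries $y_1,\dots,y_N$ are distinct. When $y_k$ arrives, choose a unit vector $v_k$ orthogonal to $y_1,\dots,y_k,v_1,\dots,v_{k-1}$. Then $v_j^\top y_k=0$ for every $j\ge k$. Consequently, both $G(y_k)$ and the restriction of $g$ to a neighborhood of $y_k$ are already determined, and
$$s_k=\lambda v_k+\lambda\sum_{j<k:\ v_j^\top y_k>0}v_j\in\partial G(y_k).$$
Answer as though $F=A_k$ and $f=g-A_k$ near $y_k$, with $A_k$ as in Proposition 2.5.

After $N$ queries, apply that proposition, adding the node $0$ if it was not queried. We obtain $F$ and $f=g-F$ consistent with all answers. We have $f(0)=0$, and (3) gives $\inf f\ge-\Delta$. At every query $y_k\in\operatorname{dom}f$,
$$\nu_{f,F}(y_k)\ge\frac{|\nabla f(y_k)^\top v_k|}{\|v_k\|_{g,y_k}}=\frac{\lambda}{\sqrt{1+2\eta}}>\epsilon .$$
Thus $N$ queries do not suffice. $\square$

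### 3.2 Dikin Trapping Method (DTM)

Let $n\le2$ and $\epsilon\le1$. We put $q=2$ for a convex base and $q=3$ for a $1$-self-concordant base.

Algorithm 1 searches the boundary of a small box inside the Dikin ellipsoid $\{x+h:\|h\|_{g,x}<1\}$. It either lowers $f$ by order $\epsilon$ or traps an approximate stationary point in the box. This alternative appears informally in [3, Section 3]. The box is then shrunk by parallel cuts, as in [3, 14]. We absorb discretization errors with small quadratic penalties, as in the Borwein–Preiss variational principle [2].

Set $\zeta(\ell)=c_0\epsilon\ell^{3/2}$, where $c_0\in(0,1]$ is a small absolute constant. A *$\zeta$-minimizer* on a set is a point of that set whose value is within $\zeta$ of the minimum.

> **Algorithm 1: Dikin Trapping Method (DTM)**
>
> 1. Set $x\gets x_0$.
> 2. Query $x$, and choose affine coordinates in which $\nabla^2g(x)=I$.
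> 3. If $q=3$ and $\nabla^2F(x)\not\preceq16I$, choose $h$ with $\|h\|=\frac12$, $\|h\|_{F,x}\ge2$ and $\nabla f(x)^\top h\le0$. Set $x\gets x+h$ and go to Line 2.
> 4. Let $R$ be the cube of side $\ell=\frac18$ centered at $x$. Find a $\zeta(\ell)$-minimizer of $f$ on each facet. If one of them, $z$, has $f(z)\le f(x)-\zeta(\ell)$, set $x\gets z$ and go to Line 2.
> 5. Set $p\gets x$ and $\phi\gets f+72\zeta(\ell)\ell^{-2}\|\cdot-p\|^2$.
> 6. While the longest side of $R$ has length $\ell>\epsilon/15$:
>    - Find $\zeta(\ell)$-minimizers $z_1,z_2$ of $\phi$ on the two cross-sections that cut this side into thirds.
>    - Replace $p$ by a minimizer of $\phi$ on $\{p,z_1,z_2\}$.
>    - Add $72\zeta(\ell)\ell^{-2}\|\cdot-p\|^2$ to $\phi$.
>    - Remove from $R$ the outer third that is farther from $p$.
> 7. Return $p$.

Each length $\ell=\frac18(\frac23)^i>\epsilon/15$ produces at most three penalties. By summing geometric series, their total Hessian has norm $O(c_0\sqrt\epsilon)$, and their total gradient on the current box has norm $O(c_0\epsilon)$. We fix $c_0$ so that, at all times,
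$$\nabla^2(\phi-f)\preceq I,\qquad\|\nabla(\phi-f)\|\le\epsilon/4\quad\text{on }R.\tag{4}$$

**Lemma 3.2.** *In Lines 4–6, we have $R\subset\operatorname{dom}f$ and $\frac14I\preceq\nabla^2g\preceq4I$ on $R$. A $\zeta$-minimizer of $f$ or $\phi$ on a segment in $R$ of length at most $\ell$ can be found and evaluated with $O(1+\ell\zeta^{-1/q})$ queries.*

*Proof.* The box lies within distance $\frac1{10}$ of $x$, so the first claim follows from (1). Since $F$ is convex, (4) gives $\nabla^2f\preceq\nabla^2\phi\preceq5I$.

Query a grid of spacing at most $d$ on the segment, including its endpoints. Between adjacent grid points, each of $f$ and $\phi$ is at least its linear interpolant minus $5d^2/8$. This proves the claim for $q=2$.

If $q=3$, then $g+F$ is $1$-self-concordant, and its Hessian at $x$ is at most $17I$ by Line 3. By (1), its Hessian is at most $68I$ on $R$. The third derivatives of $g$ and $F$, and hence those of $f$ and $\phi$, are therefore bounded by an absolute constant on $R$. The quadratic Taylor polynomials at the grid points give a piecewise model with error $O(d^3)$. Minimize this model and query the minimizer. $\square$

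**Theorem 3.3.** *Let $n\in\{1,2\}$, $\Delta\ge1$ and $\epsilon\le1$. DTM finds an $\epsilon$-stationary point with $O(\Delta\epsilon^{-1-(n-1)/q})$ queries.*

*Proof.* By Proposition 2.6, a step in Line 3 lowers $f$ by at least $\omega(2)-\omega_\star(\frac12)>\frac12$. A step in Line 4 lowers it by at least $c\epsilon$. Hence Line 2 is visited $O(\Delta/\epsilon)$ times.

For $n=1$, each visit costs $O(1)$ queries, and Line 6 costs $O(\log(2/\epsilon))$ in total. For $n=2$, each visit costs $O(\epsilon^{-1/q})$ by Lemma 3.2, and Line 6 costs
$$\sum_\ell O\big(1+\epsilon^{-1/q}\ell^{1-3/(2q)}\big)=O(\epsilon^{-1/q}).$$
This gives the query bound.

We claim that, after Line 5 and after each pass through Line 6, we have $p\in R$ and $\phi>\phi(p)$ on $\partial R$. When Line 5 is reached, $f>f(x)-2\zeta(\ell)$ on $\partial R$, while the penalty there is at least $18\zeta(\ell)$. In Line 6, the value $\phi(p)$ does not increase, and values on the old boundary do not decrease. On the new facet, $\phi\ge\phi(p)-\zeta(\ell)$ before the penalty is added. That facet is at distance at least $\ell/6$ from $p$, so the penalty adds at least $2\zeta(\ell)$. This proves the claim.

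At termination, $p$ is thus an interior point of $R$. If $\nabla\phi(p)\ne0$, follow the direction $-\nabla\phi(p)$ to the boundary, which is reached at a distance $d\in(0,\sqrt2\epsilon/15]$. The claim gives
$$0<-d\|\nabla\phi(p)\|+\tfrac52d^2,$$
so $\|\nabla\phi(p)\|\le\epsilon/4$. By (4) and Lemma 3.2, $\nu_{f,F}(p)\le2\|\nabla f(p)\|\le\epsilon$. $\square$

## 4 Lower Bounds

In this section, $\Delta\ge1$ and $\epsilon$ is smaller than a suitable absolute constant. A random instance *resists $N$ queries* if every deterministic algorithm has probability at most $\frac14$ of making an $\epsilon$-stationary query among its first $N$. By conditioning on the random seed, the same then holds for randomized algorithms.

### 4.1 The Line

We hide the endpoint of the domain. Locating each further digit of this endpoint lowers $f$ by only $O(\epsilon)$.

**Theorem 4.1.** *There is a random instance on $\mathbb R$ with a $1$-self-concordant base that resists $c\Delta/\epsilon$ queries.*

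*Proof.* Let $I_0=[0,1]$, and let $I_{k+1}$ be the second or the fourth closed quarter of $I_k$, chosen by a fair coin. Put $a_k=\min I_k$ and $a_\infty=\lim a_k$. For $x<a_\infty$, define
$$w(x)=1-\sum_{k\ge0}3\cdot4^{-k-1}\,\sigma\big(4^{k+1}(x-a_k)\big).$$
On $[a_k,a_{k+1}]$, only the $k$-th summand varies, and
$$4^{-k-1}\le w\le4^{-k}\le16(a_\infty-x).$$
Hence $|w'|\le C$ and $|ww''|\le C$.

Define $b$ on $(-\infty,a_\infty)$ by $b''=A/w^2$ and $b(0)=b'(0)=0$. It tends to $+\infty$ at $a_\infty$, and it is $1$-self-concordant when $A$ is a large absolute constant. For an integer $m$ and $\alpha=3\sqrt A\,\epsilon$, define $f$ on the same domain by
$$f(0)=0,\qquad f'(x)=-\frac{\alpha}{w(x)}\Big(1-\sigma\big(4^{m+1}(x-a_m)\big)\Big).$$
Then $|f''|\le C\alpha w^{-2}$ and $|f'''|\le C\alpha w^{-3}$. For small $\epsilon$, Proposition 2.4 applies with $q=3$. It gives $\nu_{f,F}\ge\alpha/\sqrt{5A}>\epsilon$ on $(-\infty,a_m)$, so every $\epsilon$-stationary point lies in $I_m$.

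Moreover, $f(0)-\inf f\le3\alpha(m+1)$. With $x_0=0$, we may therefore take $m\ge c\Delta/\epsilon$.

For $k\le m$, the answer at a point outside $I_k$ is determined by $I_0,\dots,I_k$. At each query, let the oracle reveal further intervals until the latest one excludes the query or $I_m$ has been revealed. Each new interval contains the query with conditional probability at most $\frac12$. Thus each query reveals at most two intervals in expectation. By Markov's inequality, $m/8$ queries reveal $I_m$ with probability at most $\frac14$. $\square$

### 4.2 The Plane

We now write points as $(x,y)$ and use the $1$-self-concordant barrier $b(x,y)=-\log(y-x^2)$; see [16, Section 5.1].

**Theorem 4.2.** *For each $q\in\{2,3\}$, there is a random instance on $\mathbb R^2$ that resists*
$$\frac{c\,\Delta\,\epsilon^{-1-1/q}}{\log^5(1/\epsilon)}$$
*queries. For $q=2$, it has $f+F=b$. For $q=3$, it has the fixed self-concordant base $F=4b$.*

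**Geometry.** Put $t=b/2$. Then $(x,t)\in\mathbb R^2$ are global coordinates on $\operatorname{dom}b$, and differentiation gives
$$\nabla^2b[h,h]=4(\nabla t^\top h)^2+2e^{2t}h_1^2.\tag{5}$$
This is a hyperbolic metric. For a function $\Phi$ written in the coordinates $(x,t)$, it follows that
$$(\|\nabla\Phi\|_b^*)^2=\tfrac14\Phi_t^2+\tfrac12e^{-2t}\Phi_x^2.\tag{6}$$

Our function descends along a sequence of valleys. Each valley begins with width $\delta$, winds randomly over a unit length, and then runs straight. In the metric (5), a straight valley widens exponentially. After a length $\log(1/\delta)$, its floor is wide enough to hold the next valley. Crossing one valley takes about $1/\delta$ queries and lowers $f$ by only about $\epsilon\log(1/\delta)$.

**The random curves.** Fix integers $L\ge8$ and $J\ge1$. Put $\delta=2^{-L}$ and $\tau=\log(1/\delta)>5$. Let $\mathcal I$ consist of the closed dyadic subintervals of $[2,3]$ of length at least $2\delta$. These have $L$ different lengths, so $\sum_{I\in\mathcal I}|I|=L$.

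For $0\le j<J$, take independent uniform variables $U_{j,I}\in[0,1]$ and set
$$\gamma_j(s)=\frac1{2L}\sum_{I\in\mathcal I}U_{j,I}\,|I|\,\sigma\Big(\frac{s-\min I}{|I|}\Big).$$
For all other integers $j$, set $\gamma_j=0$. Each $\gamma_j$ vanishes for $s\le2$, is constant for $s\ge3$, and satisfies
$$0\le\gamma_j\le\tfrac12,\qquad|\gamma_j^{(k)}|\le C\delta^{1-k}\quad(k=1,2,3).\tag{7}$$

The local coordinates of stage $j\in\mathbb Z$ are
$$s_j=t-j\tau,\qquad u_j=\delta^{-j}\Big(x-\sum_{i<j}\delta^i\gamma_i(3)\Big),\qquad\xi_j=\frac{u_j-\gamma_j(s_j)}\delta .$$
Thus $\xi_j=u_j/\delta$ when $s_j\le2$, and $\xi_j=u_{j+1}$ when $s_j\ge3$. Since $\frac12+2\delta<1$, the stages are nested:
$$\text{if }|\xi_j|\le2\text{ or }|u_{j+1}|\le2,\text{ then }|u_i|<1\text{ for all }i\le j.\tag{8}$$

**The function.** Define
$$\psi(u)=\sigma(2-|u|),\qquad a(s)=2\Sigma(s)-2\Sigma(s-\tau),\qquad\vartheta(u)=\psi(u)\Big(1-\tfrac13\sqrt{u^2+\delta^2}\Big).$$
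The function $a$ is nondecreasing, with values in $[0,2\tau]$. The functions $\psi$ and $\vartheta$ are smooth and even, take values in $[0,1]$, and are nonincreasing in $|u|$. Also, $|\vartheta'(u)|\ge\psi(u)/5$ for $|u|\ge\delta$.

Choose $c_1\in(0,1]$ with $c_1|\psi'|\le\frac14$, and set
$$V_j=a(s_j)\big(1-\psi(\xi_j)\big),\qquad W_j=-c_1\psi(s_j)\vartheta(u_j),$$
$$\Phi=-t+\Sigma(t-J\tau)+\sum_{j\in\mathbb Z}(V_j+W_j).$$
The term $V_j$ forms the walls of valley $j$, and $W_j$ tilts the previous floor toward its entrance. The sum is locally finite, since $s_j\to-\infty$ as $j\to\infty$, while $s_j\to\infty$ and $\xi_j\to0$ as $j\to-\infty$. At most one $W_j$ is nonzero at any point, and $\Sigma(s)\ge s-1$. Hence
$$\Phi|_{x=t=0}\le0,\qquad\Phi\ge-J\tau-2.\tag{9}$$

Finally, let $\mathcal R_j=\{s_j\ge-2,\ |u_j|\le2\}$. By (8), $\mathcal R_{j+1}\subset\mathcal R_j$, and $V_j+W_j=a(s_j)$ outside $\mathcal R_j$.

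**Lemma 4.3.** *For $k=2,3$, the derivatives of $\Phi$ in the original coordinates $(x,y)$ satisfy $|\nabla^k\Phi[h,\dots,h]|\le C\tau\delta^{-k}\|h\|_b^k$.*

*Proof.* The term $V_j+W_j$ is locally constant unless $-2\le s_j\le\tau+1$, or else $s_j>\tau+1$ and $1\le|u_{j+1}|\le2$. At any point, the first alternative holds for at most two indices. By (8), the second holds for at most one.

By (7), the derivatives of such a term of order at most $k$ in $(u_j,s_j)$ are $O(\tau\delta^{-k})$. Since $e^{-t}\partial_x=e^{-s_j}\partial_{u_j}$ and $s_j\ge-2$, we obtain
$$|e^{-it}\partial_x^i\partial_t^l\Phi|\le C\tau\delta^{-k}\qquad(1\le i+l\le k).$$

Now move along a straight line whose direction satisfies $\|h\|_b=1$ at the given point. The coordinate $x$ is affine along the line, with $|h_1|\le e^{-t}$. The first three derivatives of $t=b/2$ at that point have absolute value at most $1$, by (5) and self-concordance. The chain rule gives the result. $\square$

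**Lemma 4.4.** *Outside $\mathcal R_J$, we have $\|\nabla\Phi\|_b^*\ge c$.*

*Proof.* By (6), it suffices to bound $|\Phi_t|+e^{-t}|\Phi_x|$ from below. Choose $j$ with $s:=s_j\in[0,\tau)$. If $|u_j|\le2$, then $j<J$, since the point lies outside $\mathcal R_J$. In that case, $\Sigma(t-J\tau)$ vanishes nearby. In every case, its $t$-derivative is nonnegative.

*Case 1: $0\le s\le1$.* Here
$$\Phi_t=-1+\sigma(t-J\tau)+2(1-\sigma(s))\big(1-\psi(u_j)\big)+2\sigma(s)\big(1-\psi(u_j/\delta)\big).$$
If $\psi(u_j)\le\frac14$, then $\Phi_t\ge\frac12$. If $|u_j|\le\delta$, then $\Phi_t=-1$.

Otherwise, $\delta<|u_j|<2$ and $\psi(u_j)>\frac14$. By (8), only $V_{j-1}$, $V_j$ and $W_j$ depend on $x$ near the point. All three are nondecreasing in $|u_j|$, and $|\partial_{u_j}W_j|\ge c_1/20$. Hence $e^{-t}|\Phi_x|\ge c$.

*Case 2: $1<s<\tau$.* Here $a'(s)=2$, and no $V_i$ with $i\ne j$ depends on $t$ near the point. The terms $W_i$ contribute at most $\frac14$ in absolute value to $\Phi_t$. If $|\xi_j|>2$, it follows that $\Phi_t\ge\frac34$.

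Suppose that $|\xi_j|\le2$. By (8), we have $|u_j|<1$, and every $V_i$ with $i\ne j$ vanishes nearby. The vector field
$$X=\partial_t+e^s\gamma_j'(s)\,e^{-t}\partial_x$$
annihilates $\xi_j$. Its coefficient $e^s\gamma_j'(s)$ is bounded, and is nonzero only for $2<s<3$, where every $W_i$ vanishes. Therefore
$$\big|X\Phi-(1-2\psi(\xi_j))\big|\le\tfrac14 .$$
This gives $|X\Phi|\ge\frac14$ unless $\frac14\le\psi(\xi_j)\le\frac34$.

In the remaining range, $|\psi'(\xi_j)|\ge c$, and so
$$e^{-t}|\partial_xV_j|=e^{\tau-s}a(s)|\psi'(\xi_j)|\ge c .$$
If $W_j\ne0$, then $u_j=\delta\xi_j$. If $W_{j+1}\ne0$, then $u_{j+1}=\xi_j$. These terms are thus nondecreasing in $|\xi_j|$, as is $V_j$, and no cancellation occurs in $\Phi_x$. $\square$

We next show that passing from $\mathcal R_j$ to $\mathcal R_{j+1}$ is usually expensive. Put $M=\lfloor2^{L-15}L^{-3}\rfloor$. For a fixed deterministic algorithm, call stage $j$ *cheap* if one of its first $M$ queries in $\mathcal R_j$ lies in $\mathcal R_{j+1}$.

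**Lemma 4.5.** *Suppose that the oracle returns the value and all derivatives of $\Phi$. For $0\le j<J$, stage $j$ is cheap with probability at most $\frac18$.*

*Proof.* The *position* of a query in $\mathcal R_j$ is $\min(\max(s_j,2),3)$. Such a query is a *hit* if $|\xi_j|\le2$. Every query in $\mathcal R_{j+1}$ is a hit of position $3$. For $I\in\mathcal I$, put
$$Z_I=[\max I,\ \max I+4|I|],\qquad r_I=\frac{|I|}{512L^2\delta}.$$
Call $I$ *lucky* if the first hit of position at least $\min I$ is among the first $\lfloor r_I\rfloor$ queries in $\mathcal R_j$ whose positions lie in $Z_I$.

Fix every random variable except $U_{j,I}$. This fixes $\mathcal R_j$. Answers outside $\mathcal R_j$, and answers at positions below $\min I$, do not depend on $U_{j,I}$. Near a query in $\mathcal R_j$ that is not a hit, we have $V_i=a(s_i)$ for $i\ge j$ and $W_i=0$ for $i>j$. That answer does not involve $U_{j,I}$ either.

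Now simulate the algorithm, answering every query of position at least $\min I$ as if it were not a hit. This produces a list of queries independent of $U_{j,I}$. It agrees with the true list up to and including the first hit of position at least $\min I$.

At a fixed query with position in $Z_I$, the value $\gamma_j(s_j)$ is a constant plus $|I|U_{j,I}/(2L)$. The query is therefore a hit with probability at most $8L\delta/|I|$. By a union bound, $I$ is lucky with probability at most $1/(64L)$. Consequently,
$$\mathbb E\sum_{I\text{ lucky}}|I|\le\frac1{64}.\tag{10}$$

Suppose that stage $j$ is cheap. Among the first $M$ queries in $\mathcal R_j$, follow the largest position of a hit so far, starting from $2$. It takes values $2=p_0<\dots<p_m=3$, with $m\le M$. The increments smaller than $4\delta$ sum to at most $4\delta M$.

For each other increment $d=p_i-p_{i-1}$, choose $I\in\mathcal I$ with $I\subset(p_{i-1},p_i]$ and $d/4<|I|\le d/2$. These intervals are distinct. The hit that attains $p_i$ is the first of position at least $\min I$, and $p_i\in Z_I$. Hence either $I$ is lucky, or more than $r_I$ of these $M$ queries have positions in $Z_I$.

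Each position lies in at most $5L$ of the sets $Z_I$. The chosen intervals that are not lucky thus have total length at most $512L^2\delta\cdot5LM$. Summing the increments gives
$$1\le4\delta M+10240L^3\delta M+4\sum_{I\text{ lucky}}|I|\le\frac12+4\sum_{I\text{ lucky}}|I| .$$
By (10) and Markov's inequality, this has probability at most $\frac18$. $\square$

*Proof of Theorem 4.2.* Let $f=A\epsilon\Phi$, where the absolute constant $A$ is chosen by Lemma 4.4 so that $\|\nabla f\|_b^*>\sqrt5\,\epsilon$ outside $\mathcal R_J$. By Lemma 4.3, Proposition 2.4 applies whenever $C\epsilon L2^{qL}\le1$. Take the largest such $L$. Then
$$L=\Theta(\log(1/\epsilon)),\qquad2^L\ge c(\epsilon L)^{-1/q}.$$

Start at $x=t=0$. By (9), the gap is at most $\Delta$ for some integer $J\ge c\Delta/(\epsilon L)$. All $\epsilon$-stationary points lie in $\mathcal R_J$, and the answers for $F$ are determined by those for $\Phi$.

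If an algorithm queries $\mathcal R_J$, then each stage that is not cheap accounts for $M$ queries in $\mathcal R_j\setminus\mathcal R_{j+1}$. These sets are disjoint. Success within $MJ/2$ queries therefore requires at least $J/2$ cheap stages. By Lemma 4.5 and Markov's inequality, this has probability at most $\frac14$. Finally,
$$MJ/2\ge c\Delta\epsilon^{-1-1/q}L^{-5}.\qquad\square$$

**Remark 4.6.** The lower bounds for convex bases treat $F$ as a black box, as RNM does. So does Theorem 4.1. The planar bound with exponent $4/3$ holds even when the base and the domain are known in advance.

## 5 Conclusions

We determined the exponent of the deterministic query complexity of $F$-based self-concordant minimization with a convex base. It is $\min\{(n+1)/2,\,2\}$. The regularized Newton method can thus be improved by a polynomial factor deterministically only on the line and in the plane, and in high dimension it cannot be improved at all. For self-concordant bases, the planar exponent is $4/3$.

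Logarithmic gaps remain in dimensions two and three. For $n\ge3$, we have not treated randomized algorithms or self-concordant bases.

## Appendix A. Additional Results in Dimension Three and Higher

**Theorem A.1.** *For $\Delta\ge1$ and $\epsilon\le\frac12$,*
$$N_3(\Delta,\epsilon)\ge\frac{c\Delta\epsilon^{-2}}{\log^2(\Delta\epsilon^{-2})},\qquad N_n(\Delta,\epsilon)\ge c\Delta\epsilon^{-2}\quad(n\ge4).$$

By monotonicity, we may take $n\in\{3,4\}$. Section A.1 describes a resisting oracle, and Section A.2 gives its strategy.

### A.1 A Resisting Oracle

A *pit* is a pair $(z,v)\in\mathbb R^n\times\mathbb R$, with location $z$ and level $v$. The oracle keeps a growing finite set $P$ of pits, initially $\{(0,0)\}$, and sets
$$H(y)=\min_{(z,v)\in P}\{v+\|y-z\|^2\}.$$
One pit is the *tip*. Every other pit $(z,v)$ must have a *successor* $(z',v-4)\in P$ with $\|z'-z\|\le1$. In particular, the tip has the lowest level. A segment of length at most an integer $m\ge1$ carries a chain of successors whose level falls by $4m$.

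A new pit is *allowed* if adding it leaves $H$ unchanged at all previously answered queries. The oracle adds only allowed pits.

At a query $y$, the oracle selects a pit $(z,v)$ attaining $H(y)$. Within distance $1$ of a pit, its successor gives a strictly smaller value. Hence, if the tip is farther than $1$ from $y$, then $\|y-z\|>1$. We then call the query *safe*.

For the final set $P$, the function $G=\|\cdot\|^2-H$ is convex, and $2z\in\partial G(y)$ for every query and its selected pit. Apply Proposition 2.5 with $\eta=1$, adding the node $0$ if needed, and put $f=2\|\cdot\|^2-F$. Near each query, $F$ is an affine function determined by the selected pit, so the oracle can give its answer immediately. As before, we may assume that queries are distinct. We obtain
$$f\ge H-1,\qquad f(0)\le0,\qquad\nu_{f,F}(y)=\|y-z\| .$$

Multiplying $f$ and $F$ by $\epsilon^2$ leaves $f+F$ quadratic and multiplies $\nu_{f,F}$ by $\epsilon$. Thus, if the oracle can make $N$ queries safe while keeping all levels at least $-T$, then
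$$N_n(\Delta,\epsilon)>N\quad\text{whenever}\quad\epsilon^2(T+1)\le\Delta.\tag{11}$$

### A.2 Complexity Analysis

Cubes below are half-open and dyadic. We write $\ell(R)$ for the side of $R$, with $\ell(\emptyset)=0$, and $|R|$ for its volume. The *density* of a finite family $\mathcal B$ of cubes in $R$ is
$$\rho(\mathcal B,R)=\ell(R)^{1-n}\sum_{B\in\mathcal B}\ell(B\cap R)^{n-1}.$$
One point *sees* another if the segment between them misses $\bigcup\mathcal B$.

**Lemma A.2.** *Let $R_1,R_2\subseteq R$ be cubes with $\rho(\mathcal B,R)\le\frac146^{-n}|R_1||R_2|/|R|^2$. Every measurable subset of $R_1$ with at least half its volume contains a point that sees at least half of $R_2$.*

*Proof.* Let $X,Y$ be independent and uniform in $R$, and let $\ell=\ell(R)$. For $t\in[0,1]$, the point $(1-t)X+tY$ has density at most $(2/\ell)^n$.

If $[X,Y]$ meets a subcube of side $d$, then this point lies in the closed concentric box of side $3d$ for a set of $t$ of measure at least $d/\ell$. The probability of meeting the subcube is therefore at most $6^n(d/\ell)^{n-1}$. Hence the pairs that do not see each other have measure at most $\frac14|R_1||R_2|$. The claim follows by averaging. $\square$

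We say that $\mathcal B$ *guards $Q$ down to $v$* if every pit in $Q\setminus\bigcup\mathcal B$ of level at least $v$ is allowed. We say that the tip *can reach $R$ at level $v$* if, for all $z$ in a measurable subset of $R$ with at least half its volume, some chain of allowed successors leads from the tip to $(z,v)$.

Since a cube $R$ has diameter at most $2\ell(R)$, Lemma A.2 gives the following rule.

> **Transfer rule.** Suppose that the density condition of Lemma A.2 holds, $\ell(R)\ge1$, and $\mathcal B$ guards $R$ down to $v-8\ell(R)$. If the tip can reach $R_1$ at level $v$, then it can reach $R_2$ at level $v-8\ell(R)$.

We now fix the parameters. Put $\rho_0=\frac1412^{-n}$ and $C_1=1+11^n(2^{n-1}/\rho_0+1)$, and fix a power of two $m\ge4^nC_1$. Next choose $\theta>0$ small in terms of $m$, and then a power of two $A$ large in terms of $m$ and $\theta$.

- For $n=4$, put $M=m^6$ and $r_k=Am^{5k}$.
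- For $n=3$, put $M=m$, and let $r_k$ be the least power of two that is at least $A(k+1)m^k$.

In both cases, $m\le r_k/r_{k-1}\le m^5$. Define
$$T_0=18r_0,\qquad T_k=16r_k+M(T_{k-1}+4r_k),$$
and let $d_k$ be the least power of two with $d_k^2\ge T_k+32r_k$. Solving the recurrence gives, with $C_m$ depending only on $m$,
$$T_k+32r_k\le C_mAM^k\quad(n=4),\qquad T_k+32r_k\le C_mA(k+1)^2M^k\quad(n=3).\tag{12}$$
For large $A$, it follows in both cases that
$$M^kd_k^{n-1}\le\theta r_k^{n-1}\quad\text{for all }k\ge0.\tag{13}$$

For a cube $Q$ of side $r$, let $Q^\circ$ be a subcube of side $r/4$ at distance at least $r/4$ from the complement of $Q$.

**Lemma A.3.** *Let $Q$ have side $r_k$. Suppose that the tip can reach $Q$ at level $v$, and that a family $\mathcal B$ with $\rho(\mathcal B,Q)\le\theta$ guards $Q$ down to $v-T_k$. Then the oracle can make the next $M^k$ queries safe, after which the tip can reach $Q^\circ$ at level $v-T_k$.*

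*Proof.* Write $r=r_k$ and $d=d_k$.

*Step 1: spreading pits through $Q$.* Call a cube $R\subseteq Q$ *clear* if $\ell(R)\ge d$ and $\mathcal B$ has density at most $\rho_0$ in $R$ and in all its ancestors up to $Q$. By (13) and the smallness of $\theta$, every subcube of side at least $r/32$ is clear.

By Lemma A.2, we can move the tip to a pit $(z_Q,v)$ such that $z_Q\in Q$ sees half of $Q$. Inductively, suppose that $z_R$ sees half of a clear cube $R$, and let $R'$ be a clear child of $R$. The lemma gives a point $z_{R'}\in R$ that is seen by $z_R$ and sees half of $R'$. Add a chain descending from $z_{R'}$ to the pit at $z_R$. The segment has length at most $4\ell(R)$, so we use a difference in level of $16\ell(R)$.

All these pits are allowed. For each clear cube $R$, we now have a pit of level at most $v+32r$ within distance $4\ell(R)$ of every point of $R$. The tip can reach $Q$ at level $v-8r$. By the transfer rule, it can reach $Q^\circ$ at level $v-16r$.

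*Step 2: guarding against new queries.* Let $y$ be one of the next $M^k$ queries, and let $\bar y$ be its projection onto the closure of $Q$. Let $R$ be any clear cube whose closure contains $\bar y$. Then $H(y)\le v+32r+\|y-z_R\|^2$. If a pit at $z$ of level at least $v-T_k$ would lower $H(y)$, then
$$\|y-z\|<d+\|y-z_R\|\le\|y-\bar y\|+5\ell(R).\tag{14}$$

If $y\notin Q$, take $\ell(R)=r/32$. Every $z\in Q^\circ$ has $\|y-z\|\ge\|y-\bar y\|+r/4$, so (14) fails throughout $Q^\circ$.

If $y\in Q$, take the smallest clear cube $R$ containing $y$. Then (14) places $z$ in the block $R^+$ of $11^n$ cubes of side $\ell(R)$ centered on $R$. Either $\ell(R)=d$, or $R$ has a child of density greater than $\rho_0$.

Accordingly, form $\mathcal B'$ by adding to $\mathcal B$ the blocks $R^+$ for two kinds of cubes: clear cubes with a child of density greater than $\rho_0$, and subcubes of $Q$ of side $d$ that contain a new query. We update $\mathcal B'$ as queries arrive. It always guards $Q^\circ$ down to $v-T_k$.

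The dense children just mentioned are disjoint. A member of $\mathcal B$ that meets one of them is contained in it, since otherwise its clear parent would have density at least $1$. The sum of their sides to the power $n-1$ is thus at most $\theta r^{n-1}/\rho_0$. Together with (13), this gives
$$\rho(\mathcal B',Q)\le C_1\theta.\tag{15}$$
The cubes used in Step 3 have sides at least $r/(4m^5)$. For small $\theta$, (15) therefore implies every density condition needed there.

*Step 3: answering the queries.* We use induction on $k$.

If $k=0$, let the query $y$ arrive, and update $\mathcal B'$ before answering. By Lemma A.2, some point of $Q^\circ$ that is reachable at level $v-16r$ sees half of $Q^\circ$ with respect to $\mathcal B'$. Move the tip there and then answer. The tip lies in $Q^\circ\setminus\bigcup\mathcal B'$, so its distance from $y$ exceeds $1$. It can now reach $Q^\circ$ at level $v-18r$, as required.

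Let $k\ge1$, and put $K=r_k/r_{k-1}$. By (15) and the smallness of $\theta$, every member of $\mathcal B'$ that meets $Q$ has side less than $r_{k-1}$. Among the $(K/4)^n$ subcubes of $Q^\circ$ of side $r_{k-1}$, there is thus one, $Q'$, with
$$\rho(\mathcal B',Q')\le4^nC_1\theta/K\le\theta .$$
Within $Q^\circ$, transfer to $Q'$, apply the induction hypothesis there, update $\mathcal B'$, and transfer from $(Q')^\circ$ back to $Q^\circ$. This makes $M^{k-1}$ queries safe and lowers the level by $T_{k-1}+4r$. Doing this $M$ times proves the lemma. $\square$

*Proof of Theorem A.1.* Before any query, every pit is allowed, and the tip can reach $Q=[0,r_k)^n$ at level $-8r_k$. Lemma A.3 with $\mathcal B=\emptyset$ makes $M^k$ queries safe while keeping all levels at least $-T_k-8r_k$.

Take the largest $k$ with $\epsilon^2(T_k+8r_k+1)\le\Delta$. Then (11) and (12) give the stated bounds. If there is no such $k$, then $\Delta\epsilon^{-2}$ is bounded by an absolute constant, and the bounds follow from $N_n\ge1$. $\square$
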